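# Marginal Invariance Feedback Entropy of Uncertain Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask by how much the invariance feedback entropy grows when a plant joins a digital channel that already serves another plant, the host. The plants are decoupled, both have finite entropy, and one coder observes both. We prove that the infimum of this increase over all hosts equals the *forecast entropy* of the plant: the worst-case logarithmic loss of guessing a safe input one step ahead when the current state is known exactly. In particular, the infimum is zero for every deterministic plant. A single sequence of linear hosts with polytopic data and growing dimension approaches the infimum for all plants. If the host is instead a disturbance-free scalar linear plant whose pole tends to infinity, the increase converges to the least zero-error capacity of an admissible coder-controller. For fully actuated linear plants with invertible system matrix, compact disturbance set and a compact convex constraint set that leaves some margin, the forecast entropy is the logarithm of a weighted covering number. Among scalar linear plants with interval data, we determine those whose entropy adds to that of every host.

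## 1. Introduction

We consider two uncertain plants whose feedback loops are closed over one noiseless digital channel. The plants do not interact, and each has to be kept in its own constraint set. A single coder measures both states, and a single controller generates both inputs. One plant, the *host*, is already being served. We want to know how many additional bits per time step the other plant requires.

For one deterministic plant, the least data rate for invariance is described by the topological feedback entropy of Nair et al. [2] and by the invariance entropy of Colonius and Kawan [3]. Tomar, Rungger and Zamani [1] introduced the invariance feedback entropy $h_{\rm inv}$ of an uncertain plant and proved the corresponding data rate theorem. The additional rate that a plant $\Sigma$ requires next to a host $\Sigma'$ is therefore the *marginal entropy*
$$h(\Sigma\mid\Sigma'):=h_{\rm inv}(\Sigma\times\Sigma')-h_{\rm inv}(\Sigma').$$

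For controllable deterministic linear subsystems under a strong invariance condition, the entropy of a network is a sum over its subsystems [4, Thm. IV.1], so sharing saves nothing. For uncertain networks, Tomar and Zamani [5] bound the entropy from above in terms of the subsystems. In our decoupled setting the upper bound reads $h(\Sigma\mid\Sigma')\le h_{\rm inv}(\Sigma)$. We are not aware of a result that says how much of $h_{\rm inv}(\Sigma)$ must always be paid.

The zero-error capacity of the closed loop, a notion from nonstochastic information theory [6], is also relevant. It was examined in [1] as an alternative definition of the data rate and found to be too small. Zhong, Huang and Zou [7] study a closely related count of input sequences as a lower bound for $h_{\rm inv}$.

In this paper we determine the least marginal entropy of every plant. Section 2 fixes notation, and Section 3 presents two scalar linear plants that are cheaper together than apart. In Section 4 we define the forecast entropy $h_{\rm fc}$, which refers to the plant under full state information and involves no channel. In Section 5 we prove
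$$\inf_{\Sigma'}h(\Sigma\mid\Sigma')=h_{\rm fc}(\Sigma).$$
Thus a suitable host transports all information about past states at negligible cost, and only the unpredictable part of the next input must be paid for. The hosts that we construct are linear, but their dimension and entropy tend to infinity. We also show that the zero-error capacity is the limit of the marginal entropy next to a fast deterministic scalar host. Section 6 evaluates $h_{\rm fc}$ for fully actuated linear plants.

The closest antecedent of the main theorem is static. Berge and Simonovits [8] showed that the least factor by which a hypergraph multiplies the covering number of another hypergraph in a direct product is its fractional covering number. We borrow the counting of sections in Lemma 3 and the use of a complete set system in the host from that theory. The dynamic problem needs two further devices. Most symbols of our host end its demand for data, so that the few remaining symbols can carry a description of the state. A credit mechanism lets the host postpone part of its demand when a forecast is poor.

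## 2. Notation

Logarithms have base 2, and $1/0=\infty$. Integer intervals are written $[a;b]$ and $[a;b[$, and $\#A$ is the cardinality of $A$. For a finite set $V$, the simplex of probability vectors on $V$ is $\Delta(V)$, with vertices $e_u$, $u\in V$. For $p\in\Delta(V)$ and any set $B$ we put $p(B):=\sum_{u\in B\cap V}p(u)$.

A *plant* $\Sigma=(X,U,F,Q)$ consists of a system $\xi(t+1)\in F(\xi(t),\nu(t))$, where $F:X\times U\rightrightarrows X$ has nonempty values, and a nonempty set $Q\subseteq X$. We write
$$U(x):=\{u\in U\mid F(x,u)\subseteq Q\},\qquad Q_u:=\{x\in Q\mid u\in U(x)\},$$
and call the elements of $U(x)$ *safe* at $x$. As part of the definition of a plant, we require that finitely many sets $Q_u$ cover $Q$. This is equivalent to finiteness of the entropy [1, Lem. 3].

The product $\Sigma\times\Sigma'$ has the transition function $F(x,u)\times F'(x',u')$ and the constraint set $Q\times Q'$.

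## 3. Motivation

For $b>1$, let $\Lambda_b$ be the deterministic plant with $X=U=\mathbb R$, $F(x,u)=\{bx+u\}$ and $Q=[0,1]$. Exactly $\lceil b^\tau\rceil$ input sequences are needed to keep all initial states in $Q$ for $\tau$ steps. Hence $h_{\rm inv}(\Lambda_b)=\log b$ by [1, Thm. 4].

**Example 1.** Let $\Sigma$ be given by $X=U=\mathbb R$ and
$$F(x,u)=x+u+[0,1],\qquad Q=[0,3].$$
Suppose the coder reports which of $[0,1]$, $[1,2]$, $[2,3]$ contains the state. The controller can then place the next state in $[0,2]$, where the input $0$ is safe without further information. Repeating these two steps costs $\log\sqrt3$ bits per step, and this is optimal.

With $\gamma:=(1+\sqrt5)/2$, we will show that
$$h_{\rm inv}(\Sigma)=\log\sqrt3\approx0.79,\qquad \lim_{b\to\infty}h(\Sigma\mid\Lambda_b)=\log\gamma\approx0.69,\qquad \inf_{\Sigma'}h(\Sigma\mid\Sigma')=0.$$
So the entropy is not additive even for a linear system with a diagonal $2\times2$ matrix and box constraints. ∎

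## 4. Forecast Entropy

### 4.1. The entropy

A *forecast* for $\Sigma$ is a triple $(V,g,p)$, where $V\subseteq U$ is finite, $g:Q\to V$ satisfies $g(x)\in U(x)$, and $p$ assigns to each $x\in Q$ a vector $p_x\in\Delta(V)$. The plant is operated with the state feedback $g$, and $p_x$ is a random guess of an input that will be safe at the next state. Let
$$\ell_\tau:=\sup_\xi\sum_{t=0}^{\tau-1}\log\frac1{p_{\xi(t)}\big(U(\xi(t+1))\big)},$$
where $\xi$ ranges over the sequences with $\xi(0)\in Q$ and $\xi(t+1)\in F(\xi(t),g(\xi(t)))$. The sequence $\ell_\tau$ is nondecreasing and subadditive, and we call $\lim_\tau\ell_\tau/\tau\in[0,\infty]$ the *loss* of the forecast.

The *forecast entropy* $h_{\rm fc}(\Sigma)$ is the infimum of the loss over all forecasts. It is finite, since uniform guessing has loss at most $\log\#V$.

### 4.2. Potentials

Let $V\subseteq U$ be finite with $Q=\bigcup_{u\in V}Q_u$. Define $\phi_0:=1$ and, for $x\in Q$,
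$$\phi_t(x):=\min_{u\in U(x)\cap V}\ \min_{p\in\Delta(V)}\ \max_{x'\in F(x,u)}\ \frac{\phi_{t-1}(x')}{p(U(x'))}.\tag{1}$$

**Lemma 1.** *Let $\Sigma$ be a plant.*

*(a) If $\log\lambda>h_{\rm fc}(\Sigma)$, there are a forecast $(V,g,p)$ and a bounded function $\phi:Q\to[1,\infty[$ such that*
$$\phi(x')\le\lambda\,\phi(x)\,p_x(U(x'))\qquad\text{for all }x\in Q,\ x'\in F(x,g(x)).\tag{2}$$

*(b) The extrema in (1) are attained, each $\phi_t$ takes finitely many values in $[1,\infty[$, and $\log\max_Q\phi_\tau\ge\tau\,h_{\rm fc}(\Sigma)$ for every $\tau\in\mathbb N$.*

The proof is in the appendix.

### 4.3. Finite and deterministic plants

Suppose that $U$ is finite and take $V=U$. Every forecast satisfies $\log\max_Q\phi_\tau\le\ell_\tau$, as one sees by inserting $g(x)$ and $p_x$ in (1). With Lemma 1(b) we obtain
$$h_{\rm fc}(\Sigma)=\lim_{\tau\to\infty}\tfrac1\tau\log\max_Q\phi_\tau .$$
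The minimization over $p$ in (1) is a linear program: minimize $y(U)$ over $y\in\mathbb R^U_{\ge0}$ subject to $y(U(x'))\ge\phi_{t-1}(x')$ for all $x'\in F(x,u)$.

**Example 2.** Consider a finite plant in which each state of $Q$ has exactly one safe input and different states have different ones. Then (1) becomes $\phi_t(x)=\sum_{x'}\phi_{t-1}(x')$, summed over the successors of $x$. So $h_{\rm fc}$ is the logarithm of the spectral radius of the closed-loop graph. Examples 1 and 5 of [1] both have $h_{\rm inv}=1$, but their forecast entropies are $1$ and $0$, respectively. ∎

If $F(x,u)=\{f(x,u)\}$, we may take any $g$ and let $p_x$ be the unit mass at $g(f(x,g(x)))$. Hence $h_{\rm fc}=0$ for every deterministic plant.

## 5. Feedback over a Shared Channel

### 5.1. The coder-controller

We recall the definition of $h_{\rm inv}$ from [1]. An *invariant cover* is a finite cover $\mathcal A$ of $Q$ by subsets of $Q$, together with a map $G:\mathcal A\to U$ such that $F(A,G(A))\subseteq Q$.

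Let $\mathcal S\subseteq\mathcal A^{[0;\tau[}$ and $\alpha\in\mathcal S$. For $t<\tau-1$, let $P(\alpha|_{[0;t]})$ consist of the elements that follow this prefix in some member of $\mathcal S$. For $t=\tau-1$, let it consist of the initial elements of the members of $\mathcal S$. The set $\mathcal S$ is *spanning* if its initial elements cover $Q$ and $P(\alpha|_{[0;t]})$ always covers $F(\alpha(t),G(\alpha(t)))$. With $N(\mathcal S):=\max_\alpha\prod_{t<\tau}\#P(\alpha|_{[0;t]})$, we have by [1, Lem. 1]
$$h_{\rm inv}(\Sigma)=\inf\tfrac1\tau\log N(\mathcal S),$$
where the infimum is over all invariant covers, horizons and spanning sets.

We use an equivalent description by finite-state coder-controllers. A *machine* $M$ for $\Sigma$ has a finite set $\mathcal N$ of nodes. Each node $v$ has a nonempty *cell* $K_v\subseteq Q$, an input $u_v$ and a set $P(v)\subseteq\mathcal N$ of successors, such that
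$$Q=\bigcup_{v\in\mathcal N}K_v,\qquad F(K_v,u_v)\subseteq\bigcup_{v'\in P(v)}K_{v'}.$$
At each step the coder names a successor whose cell contains the new state. When we construct a machine, we tacitly delete nodes with empty cells, which only shrinks the successor sets.

Let $S_\tau(M)$ be the maximum of $\sum_{t<\tau}\log\#P(v_t)$ over all paths $v_0,\dots,v_{\tau-1}$. This sequence is subadditive, and we put $R(M):=\lim_\tau S_\tau(M)/\tau$.

**Lemma 2.** *For every plant, $h_{\rm inv}(\Sigma)=\inf_MR(M)$.*

The proof is in the appendix. Forming products of machines gives $h(\Sigma\mid\Sigma')\le h_{\rm inv}(\Sigma)$.

### 5.2. The marginal data rate theorem

**Theorem 1.** *There is a sequence of plants $\Gamma_n$ with transition functions of the form $Ax+Bu+W$, with $A^2=0$, unconstrained inputs, and convex polytopes as disturbance and constraint sets, such that every plant $\Sigma$ satisfies*
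$$\inf_{\Sigma'}h(\Sigma\mid\Sigma')=\lim_{n\to\infty}h(\Sigma\mid\Gamma_n)=h_{\rm fc}(\Sigma).$$
*The infimum is taken over all plants $\Sigma'$.*

The proof rests on three lemmas. In the first, we turn a machine for two plants into a cheaper machine for the host by simulating a trajectory of $\Sigma$ that is hard to forecast.

**Lemma 3.** *For all plants $\Sigma,\Sigma'$ we have $h_{\rm inv}(\Sigma\times\Sigma')\ge h_{\rm fc}(\Sigma)+h_{\rm inv}(\Sigma')$.*

*Proof.* Let $M$ be a machine for $\Sigma\times\Sigma'$ with node set $\mathcal N$ and inputs $(u_v,u'_v)$. Put $V:=\{u_v\mid v\in\mathcal N\}$ and $K_v^x:=\{\eta\mid(x,\eta)\in K_v\}$. Since $F'$ has nonempty values,
$$K_v^x\neq\emptyset\ \Longrightarrow\ u_v\in U(x).\tag{3}$$
Thus $Q=\bigcup_{u\in V}Q_u$, and (1) is defined. Fix $\tau\in\mathbb N$ and a maximizer $x^*$ of $\phi_\tau$.

We generate a machine $M'$ for $\Sigma'$. Its nodes are triples $(t,v,x)$ with $t\in[0;\tau]$, cell $K_v^x$ and input $u_v'$. We start from the *roots*, which are the triples $(\tau,v,x^*)$ with nonempty cell. Their cells cover $Q'$.

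Suppose $(t,v,x)$ with $t\ge1$ has been generated. Let $p\in\Delta(V)$ be the distribution of $u_{v'}$ when $v'$ is drawn uniformly from $P(v)$. By (1) and (3), we can fix $x'\in F(x,u_v)$ with
$$p(U(x'))\le\phi_{t-1}(x')/\phi_t(x).$$
The successors of $(t,v,x)$ are the triples $(t-1,v',x')$ with $v'\in P(v)$ and $K_{v'}^{x'}\ne\emptyset$. Their cells cover $F'(K_v^x,u'_v)$, because the cells of $P(v)$ cover $\{x'\}\times F'(K^x_v,u'_v)$. By (3), their number is at most
$$\#P(v)\,p(U(x'))\le\#P(v)\,\frac{\phi_{t-1}(x')}{\phi_t(x)}.\tag{4}$$
The successors of a node $(0,v,x)$ are all the roots.

Only finitely many nodes are generated, so $M'$ is a machine. Its paths return to a root every $\tau+1$ steps, and along such a round the quotients in (4) telescope. Lemmas 1(b) and 2 give
$$(\tau+1)\,h_{\rm inv}(\Sigma')\le S_\tau(M)-\log\phi_\tau(x^*)+\log\#\mathcal N\le S_\tau(M)-\tau h_{\rm fc}(\Sigma)+\log\#\mathcal N .$$
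Divide by $\tau$, let $\tau\to\infty$, and take the infimum over $M$. ∎

We now construct $\Gamma_n$. Put $L:=n!$. A *request* is a pair $\zeta=(T,i)$ with $T\subseteq[1;n]$ and $i\in[1;L]$. The *commands* are listed below, where $\emptyset\ne I\subseteq[1;L]$ and $k,s\in[1;n]$.

| command | serves $(T,i)$ if | width | credit |
|---|---|---|---|
| $\mathrm{go}(I,k)$ | $i\in I$ and $\#T\ge k$ | $\#I$ | $k$ |
| $\mathrm{stop}(I,s)$ | $i\in I$ and $s\notin T$ | $\#I$ | $\infty$ |
| $\mathrm{idle}$ | always | $\infty$ | $\infty$ |

The intended rule is that each command must serve a fresh request, and its width may not exceed the credit of the preceding command. We express this rule by linear inequalities.

Let $Z$ and $Y$ be the sets of requests and commands. The state is $\eta=(z,r,\bar z,\bar r)\in(\mathbb R^Z\times\mathbb R^Y)^2$, the input is $u\in\mathbb R^Y$, and
$$F^n(\eta,u):=\Delta(Z)\times\{(u,z,r)\}.$$
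This has the form $A\eta+Bu+W$ with $A\eta=(0,0,z,r)$. The constraint set $Q^n$ consists of the $\eta\in(\Delta(Z)\times\Delta(Y))^2$ with
$$r(\{y\mid y\text{ does not serve }\zeta\})\le2\,(1-\bar z(\zeta))\qquad\text{for all }\zeta\in Z,\tag{5}$$
$$r(\{y\mid\operatorname{width}y\le j\})\ge\bar r(\{y\mid\operatorname{credit}y\le j\})\qquad\text{for all }j\in[1;n].\tag{6}$$

For $\eta\in Q^n$ fix a request $\zeta(\eta)$ that maximizes $z(\cdot)$. Let $C_y$ be the set of $\eta\in Q^n$ at which $e_y$ is safe. We need two facts.

**(S)** *Let $\eta\in Q^n$ and let $y$ serve $\zeta(\eta)$. If $y$ has width 1, or if $r=e_{y'}$ with $\operatorname{width}y\le\operatorname{credit}y'$, then $\eta\in C_y$.*

Indeed, at the next state (6) is immediate, and the left side of (5) vanishes for $\zeta=\zeta(\eta)$. Every other $\zeta$ has $z(\zeta)\le1/2$, so the right side of (5) is at least 1.

**(N)** *Let $\eta\in Q^n$ satisfy $z=e_\zeta$ and $r(y')>0$ for a command $y'$ of credit $\kappa\le n$. If $u$ is safe at $\eta$, then every command of least width in the support of $u$ serves $\zeta$ and has width at most $\kappa$.*

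This follows from (5), and from (6) with $j=\kappa$, at the next state.

Every request $(T,i)$ is served by $\mathrm{go}(\{i\},1)$ or by $\mathrm{stop}(\{i\},1)$. By (S), the corresponding sets $C_y$ cover $Q^n$, so $\Gamma_n$ is a plant.

**Lemma 4.** $h_{\rm inv}(\Gamma_n)\ge\log n!$.

*Proof.* Consider a machine for $\Gamma_n$. Its inputs lie in $\Delta(Y)$. For each node $v$ fix a command $y_v$ of least width in the support of $u_v$. Call $v$ *active* if $y_v$ is a go command, and let $\kappa(v)\in[1;n]$ be its credit.

An active node exists. For $\zeta=([1;n],1)$ and $y=\mathrm{go}(\{1\},1)$, the state $(e_\zeta,e_y,e_\zeta,e_y)$ lies in $Q^n$, hence in some cell $K_v$. By (N), $y_v$ has width 1 and serves $\zeta$, so it is a go command.

Let $v$ be active, and let $P_0$ be the set of $v'\in P(v)$ for which $y_{v'}$ has width at most $\kappa(v)$. For each request $\zeta$, the set $F^n(K_v,u_v)$ contains a state with $z=e_\zeta$ and $r=u_v$. By (N), the commands of $P_0$ therefore serve all requests. The command idle is not among them. Since $([1;n],1)$ is served, $P_0$ contains an active node. Let $v^+$ be one of least credit.

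For $i\in[1;L]$, let $E_i$ be the set of $s$ such that some $\mathrm{stop}(I,s)$ with $i\in I$ is a command of $P_0$. No stop command of $P_0$ serves $(E_i,i)$. Hence a go command does, and so $\#E_i\ge\kappa(v^+)$. Each node of $P_0$ contributes to at most $\kappa(v)$ of the sets $E_i$. Thus
$$L\,\kappa(v^+)\le\sum_{i=1}^L\#E_i\le\kappa(v)\,\#P(v).$$
Iterating $v\mapsto v^+$ yields paths with $\prod_{t<\tau}\#P(v_t)\ge L^\tau/n$, and Lemma 2 applies. ∎

**Lemma 5.** *Every plant satisfies* $\limsup_{n}\big(h_{\rm inv}(\Sigma\times\Gamma_n)-\log n!\big)\le h_{\rm fc}(\Sigma)$.

*Proof.* Let $\log\lambda>h_{\rm fc}(\Sigma)$ and $0<\varepsilon<1$, and take $(V,g,p)$ and $\phi$ from Lemma 1(a). By (2), along every closed-loop transition
$$p_x(U(x'))\ge\delta:=1/(\lambda\sup\phi).$$
Choose a finite partition $\mathcal K$ of $Q$, independent of $n$, such that on each class $K$:

- $g(x)$ and $U(x)\cap V$ are constant;
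- $\phi\le(1+\varepsilon)\phi_K$, where $\phi_K:=\inf_K\phi$;
- any two of the vectors $p_x$ have $\ell^1$-distance at most $\varepsilon\delta/2$.

Let $n\ge2\#V/(\varepsilon\delta)$. By rounding, we find for each $K$ a list $u_K(1),\dots,u_K(n)\in V$ whose empirical distribution is within $\ell^1$-distance $\varepsilon\delta$ of every $p_x$, $x\in K$.

Write $K\to K'$ if $F(K,g(K))$ meets $K'$. Let $k(K,K')$ be the number of $s\in[1;n]$ such that $u_K(s)$ is safe on $K'$. If $K\to K'$, pick $x\in K$ and $x'\in F(x,g(x))\cap K'$. Then (2) gives
$$k(K,K')\ge n(1-\varepsilon)\,p_x(U(x'))\ge\frac{n\,\phi_{K'}}{\lambda'\phi_K},\qquad\text{where }\lambda':=\lambda\frac{1+\varepsilon}{1-\varepsilon}.\tag{7}$$
In particular $k(K,K')\in[1;n]$.

Our machine for $\Sigma\times\Gamma_n$ has two kinds of nodes.

- *Active* nodes are pairs $(K,y)$ with $K\in\mathcal K$ and $y$ a go command. The cell is $K\times C_y$ and the input is $(g(K),e_y)$.
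- *Passive* nodes are pairs $(u,y)$ with $u\in V$ and $y$ a stop command or idle. The cell is $Q_u\times C_y$ and the input is $(u,e_y)$.

The cells belonging to commands of width 1 already cover $Q\times Q^n$. The successors of a passive node are the nodes $(u,\mathrm{idle})$, $u\in V$. They cover its image by (S).

For an active node $(K,y)$ of credit $\kappa$, split $[1;L]$ into $L/\kappa$ blocks of size $\kappa$. For each block $I$ we include the successors
$$\big(u_K(s),\mathrm{stop}(I,s)\big),\ \ s\in[1;n],\qquad\text{and}\qquad\big(K',\mathrm{go}(I,k(K,K'))\big),\ \ K\to K'.$$

To check that these cover the image, let $(x',\eta')$ be a next state. Then $\eta'\in Q^n$, and its second component is $e_y$. Let $K'$ be the class of $x'$, let $\zeta(\eta')=(T,i)$, and let $I$ be the block containing $i$. Put $E:=\{s\mid u_K(s)\in U(x')\}$.

- If some $s\in E$ lies outside $T$, then $\mathrm{stop}(I,s)$ serves $(T,i)$, and $u_K(s)$ is safe at $x'$.
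- Otherwise $\#T\ge\#E=k(K,K')$, and $\mathrm{go}(I,k(K,K'))$ serves $(T,i)$.

In both cases (S) places $(x',\eta')$ in the cell of a successor.

It remains to estimate the rate. Every path consists of active nodes followed by passive nodes. A passive node has at most $\#V\le L$ successors. An active node of credit $\kappa$ has at most $L(n+\#\mathcal K)/\kappa$. If an active node of class $K'$ follows one of class $K$, then by (7) this bound is at most
$$L\Big(1+\frac{\#\mathcal K}{n}\Big)\lambda'\,\frac{\phi_K}{\phi_{K'}}.$$
The last factors telescope along the path, so
$$h_{\rm inv}(\Sigma\times\Gamma_n)\le\log L+\log(1+\#\mathcal K/n)+\log\lambda'.$$
Let $n\to\infty$, then $\varepsilon\to0$ and $\log\lambda\to h_{\rm fc}(\Sigma)$. ∎

*Proof of Theorem 1.* Lemma 3 gives $h(\Sigma\mid\Sigma')\ge h_{\rm fc}(\Sigma)$ for every host. Lemmas 4 and 5 give $\limsup_nh(\Sigma\mid\Gamma_n)\le h_{\rm fc}(\Sigma)$. ∎

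Call $\Sigma$ *additive* if $h_{\rm inv}(\Sigma\times\Sigma')=h_{\rm inv}(\Sigma)+h_{\rm inv}(\Sigma')$ for every plant $\Sigma'$.

**Corollary 1.** *(a) Every plant has $h_{\rm fc}\le h_{\rm inv}$, with equality if and only if it is additive.*

*(b) Every deterministic plant satisfies $h(\Sigma\mid\Gamma_n)\to0$.*

*(c) For all plants, $h_{\rm fc}(\Sigma_1\times\Sigma_2)=h_{\rm fc}(\Sigma_1)+h_{\rm fc}(\Sigma_2)$ and*
$$h_{\rm inv}(\Sigma_1\times\dots\times\Sigma_k)\ge\max_i\Big(h_{\rm inv}(\Sigma_i)+\sum_{j\ne i}h_{\rm fc}(\Sigma_j)\Big).$$

*Proof.* Part (a) follows from Theorem 1 and $h(\Sigma\mid\Sigma')\le h_{\rm inv}(\Sigma)$, and part (b) from Section 4.3. Repeated use of Lemma 3 gives the inequality in (c). It also gives $h(\Sigma_1\times\Sigma_2\mid\Sigma')\ge h_{\rm fc}(\Sigma_1)+h_{\rm fc}(\Sigma_2)$ for every host, so $h_{\rm fc}$ is superadditive by Theorem 1. Products of forecasts show that it is subadditive. ∎

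### 5.3. Zero-error capacity

A *$\tau$-step law* assigns to each history $\xi(0),\dots,\xi(t)$ in $Q$ with $t<\tau$ an input that is safe at $\xi(t)$. Its *words* are the input sequences of length $\tau$ that occur in the closed loop from initial states in $Q$. Let $N_\tau$ be the least number of words of a $\tau$-step law. It is finite and submultiplicative, and we set
$$c_0(\Sigma):=\lim_{\tau\to\infty}\tfrac1\tau\log N_\tau .$$

In [1, Sec. 5.1.2], the zero-error capacity of a coder-controller is the exponential growth rate of its number of symbol sequences. Its infimum over admissible coder-controllers is $c_0(\Sigma)$. Indeed, the symbols determine the inputs, so at least $N_\tau$ symbol sequences occur. Conversely, a coder may repeat an optimal law and transmit the inputs, continuing within the set of words on histories that the law does not produce.

**Theorem 2.** *Every plant $\Sigma$ satisfies*
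$$\inf_{b>1}h(\Sigma\mid\Lambda_b)=\lim_{b\to\infty}h(\Sigma\mid\Lambda_b)=c_0(\Sigma).$$
*More precisely, if a $\tau$-step law has $N$ words and these use $d$ different inputs, then*
$$\log b+c_0(\Sigma)\le h_{\rm inv}(\Sigma\times\Lambda_b)\le\log\big(bN^{1/\tau}+d\big).\tag{8}$$

*Proof.* It suffices to prove (8), since we may let $b\to\infty$ and then use optimal laws with $\tau\to\infty$.

Let $M$ be a machine for $\Sigma\times\Lambda_b$. By induction on $\tau$, the number of paths with $\tau$ nodes from a given node is at most the largest product $\prod_{t<\tau}\#P(v_t)$ along such a path. So there are at most $\#\mathcal N\,2^{S_\tau(M)}$ paths with $\tau$ nodes.

To each path associate the set of initial states of $\Lambda_b$ that its inputs keep in $[0,1]$ up to time $\tau$. This is an interval of length at most $b^{-\tau}$. Fix an initial state $\eta\in[0,1]$ of $\Lambda_b$, and run $M$ with a fixed rule for choosing among admissible nodes. This defines a $\tau$-step law for $\Sigma$, so $\eta$ belongs to the intervals of at least $N_\tau$ paths. Integration over $\eta$ gives
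$$N_\tau\le\#\mathcal N\,2^{S_\tau(M)}\,b^{-\tau},$$
and the lower bound follows.

For the upper bound we divide the alphabet in proportion to the numbers of remaining words, as in arithmetic coding. The given law defines a *prefix machine* for $\Sigma$. Its nodes are the nonempty prefixes $\nu$ of the words. If $\nu$ has length $t+1$, its cell $K_\nu$ consists of the states $\xi(t)$ of closed-loop trajectories whose inputs begin with $\nu$, and its input $u_\nu$ is its last letter. The successors of $\nu$ are its one-letter extensions or, if $\nu$ is a full word, the prefixes of length one.

Put $\beta:=N^{1/\tau}$, and let $\omega(\nu)$ be $\beta^{|\nu|-\tau}$ times the number of words with prefix $\nu$. For every node,
$$\#P(\nu)\le d,\qquad\sum_{\nu'\in P(\nu)}\omega(\nu')=\beta\,\omega(\nu).$$
Set $l_\nu:=\theta/\omega(\nu)$, with $\theta>0$ so small that $bl_\nu\le1$ for all $\nu$.

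The machine for $\Sigma\times\Lambda_b$ has nodes $(\nu,j)$ with integers $0\le j<1/l_\nu$. Their cells and inputs are
$$K_\nu\times\big([jl_\nu,(j+1)l_\nu]\cap[0,1]\big)\qquad\text{and}\qquad(u_\nu,-bjl_\nu).$$
The next state of $\Lambda_b$ lies in $[0,bl_\nu]$. We may therefore take as successors the nodes $(\nu',j')$ with $\nu'\in P(\nu)$ and $0\le j'<bl_\nu/l_{\nu'}$. Their number is
$$\sum_{\nu'\in P(\nu)}\big\lceil b\,\omega(\nu')/\omega(\nu)\big\rceil\le b\beta+d,$$
which proves the upper bound. ∎

The last estimate holds at every node. After the initial transmission, the saving is thus available on a channel with a fixed alphabet.

**Example 1 (Continued).** Apply the input $0$ on $[0,2]$ and the input $-2$ on $]2,3]$. The input $-2$ never occurs twice in a row, so this law has $O(\gamma^\tau)$ words. In the appendix we prove the matching lower bounds $c_0(\Sigma)\ge\log\gamma$ and $h_{\rm inv}(\Sigma)\ge\log\sqrt3$. Theorem 2 gives $h(\Sigma\mid\Lambda_b)\to\log\gamma$. For every $b\ge18$, it also gives
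$$h_{\rm inv}(\Sigma\times\Lambda_b)\le\log(b\gamma+2)<\log(b\sqrt3)=h_{\rm inv}(\Sigma)+h_{\rm inv}(\Lambda_b).\qquad∎$$

## 6. Uncertain Linear Control Systems

### 6.1. A closed formula

For $W,O\subseteq\mathbb R^n$, the *weighted covering number* $N_\omega(W,O)$ of Artstein-Avidan and Raz [9] is the infimum of $\sum_j\omega_j$ over finite families of weights $\omega_j\ge0$ and points $d_j\in\mathbb R^n$ with $\sum_j\omega_j\mathbf 1_{O+d_j}\ge\mathbf 1_W$.

**Theorem 3.** *Let $X=U=\mathbb R^n$ and $F(x,u)=Ax+u+W$, with $A$ invertible and $W$ nonempty and compact. Let $Q$ be compact and convex, and suppose that $D:=\{x\mid Ax+W\subseteq Q\}$ has nonempty interior $O$. Then $\Sigma=(X,U,F,Q)$ is a plant, and*
$$\inf_{\Sigma'}h(\Sigma\mid\Sigma')=h_{\rm fc}(\Sigma)=\log N_\omega(W,O).$$

*Proof.* The input $-Ad$ is safe at $x\in Q$ if and only if $x\in D+d$. Finitely many translates of $O$ cover $Q$, so $\Sigma$ is a plant. By Theorem 1, only the second equality remains to be shown. Normalizing the weights gives
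$$\beta:=\frac1{N_\omega(W,O)}=\sup_q\ \min_{w\in W}\ \sum_dq(d)\,\mathbf 1_{O+d}(w),\tag{9}$$
where $q$ ranges over the finitely supported probability vectors on $\mathbb R^n$.

We begin with the upper bound. Let $0<\beta'<\beta$, and choose $q$ such that the sum in (9) is at least $\beta'$ on $W$. The set where this inequality holds is open, so it contains the $\delta$-neighborhood of $W$ for some $\delta>0$.

Take a safe feedback $g$ with finite range and put $\sigma(x):=Ax+g(x)$. As $\sigma$ is bounded on $Q$, there is a map $\hat\sigma$ with finite range and $|\hat\sigma-\sigma|<\delta$. Let $p_x$ give mass $q(d)$ to the input $-A(d+\hat\sigma(x))$. For every next state $x'$, the point $x'-\hat\sigma(x)$ lies within $\delta$ of $W$. Hence $p_x(U(x'))\ge\beta'$, and $h_{\rm fc}(\Sigma)\le-\log\beta$ follows.

For the lower bound we pass to the dual of (9), in the spirit of [10]. The expression $\sum_dq(d)\pi(O+d)$ is affine in $q$. It is also affine and lower semicontinuous in $\pi$ on the weakly compact convex set of Borel probability measures on $W$. Under these hypotheses Fan's minimax theorem [11] allows us to exchange $\sup_q$ and $\min_\pi$. So there is a probability measure $\pi$ on $W$ with
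$$\pi(O+d)\le\beta\qquad\text{for all }d\in\mathbb R^n.\tag{10}$$

Fix a forecast $(V,g,p)$ and $\tau\in\mathbb N$. Since $D$ is convex, the set $B:=\bigcup_{u\in V}(\partial D-A^{-1}u)$ is closed and Lebesgue null. Call $(x,w_0,\dots,w_{\tau-1})$ *regular* if, for every $\nu\in V^\tau$, the solution of
$$\xi(t+1)=A\xi(t)+\nu(t)+w_t,\qquad\xi(0)=x,$$
avoids $B$ up to time $\tau$. The irregular tuples form a closed set. For fixed disturbances the irregular $x$ form a null set, because $A$ is invertible. As $Q$ has interior points, Fubini's theorem provides an $x\in Q$ for which $\pi^{\otimes\tau}$-almost every disturbance sequence gives a regular tuple.

Fix this $x$, and call $(w_0,\dots,w_{t-1})$ *good* if almost all its continuations are regular. The empty sequence is good. Given a good sequence of length $t<\tau$, let $\xi(t)$ be the resulting closed-loop state and $\sigma:=A\xi(t)+g(\xi(t))$. For $\pi$-almost every $w$ the extension by $w$ is good. For such $w$ we have $\sigma+w\notin B$, and therefore
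$$p_{\xi(t)}(U(\sigma+w))=\sum_{u\in V}p_{\xi(t)}(u)\,\mathbf 1_{O-A^{-1}u-\sigma}(w).$$
By (10), the $\pi$-integral of the right side is at most $\beta$. So some good extension has $p_{\xi(t)}(U(\xi(t+1)))\le\beta$. By induction $\ell_\tau\ge-\tau\log\beta$, which completes the proof. ∎

**Remark 1.** If a translate of $W$ lies in $O$, then $h_{\rm fc}=0$. For fixed $A$ and $Q$ this happens for all sufficiently small $W$. Hence, unlike $h_{\rm inv}$, the least marginal entropy has no positive lower bound in terms of the unstable eigenvalues alone.

### 6.2. Tightness of the sum bound

**Corollary 2.** *Let $X=U=\mathbb R$ and $F(x,u)=ax+u+W$ with $a\ne0$. Let $W$ and $Q$ be compact intervals of lengths $\Delta w<\Delta q$, and put $s:=|a|\Delta w/(\Delta q-\Delta w)$. Then*
$$h_{\rm fc}(\Sigma)=\log(\lfloor s\rfloor+1).$$
*The plant is additive if and only if $|a|+s\le\lfloor s\rfloor+1$. In that case $h_{\rm inv}(\Sigma)=\log(\lfloor s\rfloor+1)$, and a static coder-controller attains this rate.*

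*Proof.* Here $O$ is an open interval of length $l=(\Delta q-\Delta w)/|a|$, and $s=\Delta w/l$. The interval $W$ can be covered by $\lfloor s\rfloor+1$ translates of $O$. It also contains $\lfloor s\rfloor+1$ points with spacing $l$, no two of which lie in a common translate. Thus $N_\omega(W,O)=\lfloor s\rfloor+1$, and Theorem 3 gives the formula.

A translation of $W$ can be absorbed into the input, so we may assume $W\subseteq\operatorname{int}Q$. Since $|a|\Delta q/(\Delta q-\Delta w)=|a|+s$, Theorems 7 and 9 of [1] give
$$\log(|a|+s)\le h_{\rm inv}(\Sigma)\le\log\big\lceil|a|+s\big\rceil,\tag{11}$$
where the right side is the rate of a static coder-controller. If $|a|+s>\lfloor s\rfloor+1$, the left inequality yields $h_{\rm inv}>h_{\rm fc}$. Otherwise the right inequality yields $h_{\rm inv}\le h_{\rm fc}$. Now apply Corollary 1(a). ∎

In particular, no such plant with $|a|>1$ is additive. The two bounds in (11) coincide only when $|a|+s$ is an integer. Corollary 2 also determines $h_{\rm inv}$ on the open parameter regions $k<s<k+1-|a|$, $k\in\mathbb N$, where the lower bound in (11) is not attained.

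**Example 1 (Continued).** Here $s=1/2$, so $\inf_{\Sigma'}h(\Sigma\mid\Sigma')=0$. In contrast, Example 2 of [1] has $a=1/2$ and $s=3/2$. That plant costs one full bit per step next to every host. ∎

## References

[1] M. S. Tomar, M. Rungger, M. Zamani. Invariance feedback entropy of uncertain control systems. *IEEE Trans. Automat. Control* 66 (2021). arXiv:1706.05242.

[2] G. N. Nair, R. J. Evans, I. M. Y. Mareels, W. Moran. Topological feedback entropy and nonlinear stabilization. *IEEE Trans. Automat. Control* 49 (2004).

[3] F. Colonius, C. Kawan. Invariance entropy for control systems. *SIAM J. Control Optim.* 48 (2009).

[4] C. Kawan, J.-C. Delvenne. Network entropy and data rates required for networked control. *IEEE Trans. Control Netw. Syst.* 3 (2016). arXiv:1409.6037.

[5] M. S. Tomar, M. Zamani. Compositional quantification of invariance feedback entropy for networks of uncertain control systems. *IEEE Control Syst. Lett.* 4 (2020).

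[6] G. N. Nair. A nonstochastic information theory for communication and state estimation. *IEEE Trans. Automat. Control* 58 (2013).

[7] X. Zhong, Y. Huang, X. Zou. Invariance entropy for uncertain control systems. *Systems Control Lett.* 180 (2023), 105623. arXiv:2205.05510.

[8] C. Berge, M. Simonovits. The coloring numbers of the direct product of two hypergraphs. In *Hypergraph Seminar*, Lecture Notes in Math. 411, Springer, 1974.

[9] S. Artstein-Avidan, O. Raz. Weighted covering numbers of convex sets. *Adv. Math.* 227 (2011).

[10] S. Artstein-Avidan, B. A. Slomka. On weighted covering numbers and the Levi–Hadwiger conjecture. *Israel J. Math.* 209 (2015).

[11] K. Fan. Minimax theorems. *Proc. Nat. Acad. Sci. USA* 39 (1953).

## Appendix A

### A.1. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (a) Take a forecast with loss less than $\log\lambda$. Then $\ell_\tau-\tau\log\lambda$ is bounded above. Let $\phi(x)$ be the supremum of
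$$\lambda^{-\tau}\prod_{t<\tau}p_{\xi(t)}\big(U(\xi(t+1))\big)^{-1}$$
over $\tau\ge0$ and closed-loop trajectories with $\xi(0)=x$. This function is bounded and at least 1. Prepending the transition from $x$ to $x'$ to a trajectory from $x'$ gives (2).

(b) Suppose $\phi_{t-1}$ takes finitely many values in $[1,\infty[$. The problem over $p$ in (1) depends only on the set of pairs $(\phi_{t-1}(x'),U(x')\cap V)$ with $x'\in F(x,u)$, and there are finitely many such sets. Each problem minimizes a maximum of finitely many continuous $[1,\infty]$-valued functions on a simplex, and the uniform vector gives a finite value. The first two assertions follow by induction.

Define $\lambda$ by $\lambda^\tau=\max_Q\phi_\tau$, and let $\phi:=\min_{t\in[1;\tau]}\lambda^{-t}\phi_t$. Then $\phi\le1=\phi_0$, so $\phi\le\lambda^{-t}\phi_t$ for all $t\in[0;\tau]$. Given $x$, choose $t\in[1;\tau]$ with $\phi(x)=\lambda^{-t}\phi_t(x)$, and let $g(x)$ and $p_x$ be minimizers in (1). For $x'\in F(x,g(x))$ we get
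$$\phi(x')\le\lambda^{1-t}\phi_{t-1}(x')\le\lambda^{1-t}\phi_t(x)\,p_x(U(x'))=\lambda\,\phi(x)\,p_x(U(x')).$$
Since $\phi$ takes finitely many positive values, telescoping shows that this forecast has loss at most $\log\lambda$. ∎

*Proof of Lemma 2.* A spanning set $\mathcal S$ of horizon $\tau$ defines a machine whose nodes are the prefixes $\alpha|_{[0;t]}$, with cell $\alpha(t)$ and input $G(\alpha(t))$. The successors of a prefix are its one-step extensions or, for $t=\tau-1$, the prefixes of length one. The rate of this machine is at most $\frac1\tau\log N(\mathcal S)$. Hence $\inf_MR(M)\le h_{\rm inv}(\Sigma)$.

Conversely, let $M$ be a machine and $\log\lambda>R(M)$. Let $\psi(v)$ be the supremum of $\lambda^{-\tau}\prod_{t<\tau}\#P(v_t)$ over $\tau\ge0$ and paths from $v$. Then $1\le\psi<\infty$ and
$$\#P(v)\,\psi(v')\le\lambda\,\psi(v)\qquad\text{for }v'\in P(v).$$

Several nodes may share a cell, whereas an invariant cover assigns only one input to each set. Let $\mathcal A$ be the set of cells. For $K\in\mathcal A$, let $v_K$ be a node of least $\psi$ among those with cell $K$. Put $G(K):=u_{v_K}$, and let $\hat P(K)$ be the set of cells of the successors of $v_K$. Then $\hat P(K)$ is nonempty and covers $F(K,G(K))$, and
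$$\#\hat P(K)\,\psi(v_{K'})\le\lambda\,\psi(v_K)\qquad\text{for }K'\in\hat P(K).$$
The sequences of length $\tau$ with $\alpha(t+1)\in\hat P(\alpha(t))$ therefore form a spanning set with $N(\mathcal S)\le\#\mathcal A\,\lambda^{\tau-1}\max\psi$. Letting $\tau\to\infty$ gives $h_{\rm inv}(\Sigma)\le\log\lambda$. ∎

### A.2. Lower bounds for Example 1

Consider any machine for the plant of Example 1, and let $s_v$ be the Lebesgue measure of $\operatorname{cl}K_v$. The set $\operatorname{cl}K_v+u_v+[0,1]$ has measure at least $s_v+1$. It lies in $[0,3]$ and in the union of the closures of the successor cells. Hence
$$s_v\le2,\qquad\sum_{v'\in P(v)}s_{v'}\ge s_v+1.$$

Call $v$ *small* if $0<s_v\le1$ and *large* if $s_v>1$. Since the cells cover $Q$, some node is small or large. The two inequalities imply:

- A small node has a large successor or two small successors.
- A large node has a large successor and a further small or large successor, or it has three small successors.

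First give weight $\psi=1$ to small nodes and $\psi=\sqrt3$ to large nodes. In each of the four cases, some small or large successor $v'$ satisfies $\#P(v)\psi(v')\ge\sqrt3\,\psi(v)$. Following such successors shows that the rate is at least $\log\sqrt3$. By Lemma 2, $h_{\rm inv}(\Sigma)\ge\log\sqrt3$.

Next give weight $1$ to small nodes, $\gamma$ to large nodes and $0$ to all others. Since $2\ge\gamma$ and $3\ge\gamma+1=\gamma^2$, the total weight of the successors of a node is at least $\gamma$ times its own weight. Apply this to the prefix machine of a $\tau$-step law with $N_\tau$ words. The cells of the prefixes of length one cover $Q$, so their total weight is at least 1. The full words then have total weight at least $\gamma^{\tau-1}$. Thus $N_\tau\ge\gamma^{\tau-2}$, and $c_0(\Sigma)\ge\log\gamma$. ∎
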